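# EXACT OPTIMALITY CONDITIONS FOR PROPER NONDOMINATION IN SET-VALUED OPTIMIZATION WITH VARIABLE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a set-valued map with locally closed graph between Asplund spaces, at a point that is nondominated with respect to a uniform enlargement of a variable ordering cone. For convex cones, we prove a Fermat rule for the limiting coderivative at the point itself, with no error terms and with a multiplier controlled on the lower limit of the cones. No continuity of the ordering map is needed. If the image space is also weakly compactly generated, the cones may be nonconvex, and the rule holds for every convex subcone of the lower limit. This strengthens an approximate rule of Durea, Florea, Maxim and Strugariu and removes its reflexivity, Lipschitz and weak closedness hypotheses. We also show that the Fréchet version of their rule fails in every infinite dimensional image space.

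**Keywords.** Cone enlargements; Fermat rule; Limiting coderivative; Nondominated element; Variable order.

## 1. Introduction and Preliminaries

This paper concerns necessary optimality conditions for a map $F:X\rightrightarrows Y$ whose values are compared by means of cones $K(x)$ depending on the decision $x$. A point $(\bar x,\bar y)\in\operatorname{Gr}F$ is a *local nondominated element* of $F$ with respect to $K$ if
$$(F(x)-\bar y)\cap(-K(x))\subset\{0\}$$
for all $x$ near $\bar x$. Proper nondomination is obtained by replacing $K(x)$ with one of the enlargements $K^{(i)\varepsilon}(x)$ recalled in Section 2. Throughout,
$$Q:=\operatorname*{Liminf}_{x\to\bar x}K(x)=\{v\in Y\mid d(v,K(x))\to0\text{ as }x\to\bar x\},$$
where the value $x=\bar x$ is allowed in the limit.

Our starting point is the main result of Durea, Florea, Maxim and Strugariu [1, Theorem 5.1]. There $X$ is Asplund, $Y$ is reflexive, $\operatorname{Gr}F$ is locally closed, and the following hold on a neighborhood $U$ of $\bar x$:

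- **(H1)** the cones $K(x)$ are closed and convex, with bases whose union is bounded and bounded away from $0$;
- **(H2)** they share an element $e\neq0$, and $F(x)\subset F(z)-L\|x-z\|e+K(z)$ for some $L>0$ and all $x,z\in U$;
- **(H3)** $\operatorname{cone}(F(V)-\bar y+\rho e)$ is weakly closed for all small $\rho>0$ and all small closed neighborhoods $V$ of $\bar x$.

The point $(\bar x,\bar y)$ is assumed locally nondominated with respect to $K^{(4)\bar\varepsilon}$, all these enlargements being built from one functional. The conclusion is that, for every $\delta>0$, there are $\varepsilon>0$, a point $(x,y)\in\operatorname{Gr}F$ within $\delta/(1+\delta)$ of $(\bar x,\bar y)$, and $y^*\in(Q^{(4)\varepsilon})^+$ such that
$$y^*(e)=\frac1{1+\delta},\qquad 0\in D^*F(x,y)(y^*+\mu D_{Y^*})+\mu D_{X^*},\qquad \mu:=\sqrt{\frac{\delta}{1+\delta}}. \tag{1.1}$$

We prove that one can take $\delta=0$, $(x,y)=(\bar x,\bar y)$ and $\varepsilon=\bar\varepsilon$. This holds in every Asplund space $Y$, for any $e\in Q\setminus\{0\}$, and without (H2) and (H3). It is a special case of Theorem 4.1, which also treats cones without bases and, when $Y$ is weakly compactly generated, nonconvex cones. If (H1) and (H2) are kept, more is true: the lower limit may be taken along any sequence of spheres shrinking to $\bar x$, and a closed constraint set may be added.

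Nondomination goes back to Yu [2]. The coderivative conditions in [3, 4] involve the ordering map and use generalized compactness assumptions to obtain nonzero multipliers. Henig-type nondomination is treated in [5] through a Lipschitz hypothesis and penalization. For vector-valued objectives, [6] allows domination sets with trivial intersection. More recent work gives conditions for approximately nondominated points [7] and fuzzy rules for general preferences [8].

For a fixed convex cone, exact rules for proper solutions are known. Theorem 4.1(i) is modeled on the dual description of super efficiency by Borwein and Zhuang [9] and on the coderivative rules in [10, 11]; see also [12] for Henig minimizers. These results cannot simply be applied to $Q$. In infinite dimensions, a point satisfying all the hypotheses of [1, Theorem 5.1] need not even be weakly minimal with respect to $Q$ (Proposition 4.1).

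Section 2 associates scalarizing functions with the enlargements. Section 3 produces a multiplier from a sequence of such functions of which only the pointwise upper limit is controlled. Section 4 contains the optimality conditions and examples showing their limits.

All spaces are real Banach spaces. We write $B(x,r)$, $D(x,r)$ and $S(x,r)$ for open balls, closed balls and spheres, and $D_X$, $S_X$ for the closed unit ball and the unit sphere. Products carry the sum norm. A cone is a nonempty set stable under multiplication by nonnegative scalars, and $C^+:=\{y^*\mid y^*\ge0\text{ on }C\}$. Sublinear functions are finite everywhere. We abbreviate "weakly compactly generated" to WCG. Reflexive spaces and separable spaces are WCG.

## 2. Cone Enlargements and Scalarization

We recall the enlargements used in [1], without requiring convexity where it is not needed.

**Definition 2.1.** Let $C\subset Y$ be a cone and $\varepsilon>0$.

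(i) $C^{(1)\varepsilon}:=\{v\mid d(v,C)\le\varepsilon\|v\|\}$.

(ii) If $C\neq\{0\}$, then $C^{(2)\varepsilon}:=\operatorname{cone}\{v\in S_Y\mid d(v,C\cap S_Y)\le\varepsilon\}$.

(iii) If $C=\operatorname{cone}B$ with $B$ nonempty and convex, and $\varepsilon<d(0,B)$, then $C^{(3)\varepsilon}:=\operatorname{cone}\{v\mid d(v,B)\le\varepsilon\}$.

(iv) Suppose that $\varphi\in Y^*$ and $\alpha>0$ satisfy
$$C\neq\{0\}\quad\text{and}\quad\varphi(c)\ge\alpha\|c\|\ \text{ for all }c\in C. \tag{2.1}$$
With $H:=\{\varphi=1\}$, put $C^{(4)\varepsilon}:=\operatorname{cone}\{a\in H\mid d(a,C\cap H)\le\varepsilon\}$.

**Remark 2.1.** For $v\in S_Y$ and $c\neq0$, one has $\big\|v-c/\|c\|\big\|\le2\|v-c\|$. Hence $C^{(1)\varepsilon}\subset C^{(2)2\varepsilon}$, and the second enlargement needs no separate treatment.

Fix $u^*\in\varepsilon D_{Y^*}$. In case (iv), let $d_\varphi$ be the distance given by the equivalent norm $\|v\|_\varphi:=\|v\|+|\varphi(v)|/\alpha$. In cases (i), (iii) and (iv), respectively, define
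$$\begin{aligned}
s^{(1)}_C(v)&:=u^*(v)+d(-v,C),& M_1&:=1+\varepsilon,\\
s^{(3)}_C(v)&:=\sup\{v^*(v)\mid v^*\in D_{Y^*},\ v^*\ge\varepsilon\text{ on }B\},& M_3&:=1,\\
s^{(4)}_C(v)&:=\varepsilon\varphi(v)+d_\varphi(-v,C),& M_4&:=1+(\varepsilon+\alpha^{-1})\|\varphi\|.
\end{aligned}$$

**Lemma 2.1.** *For $i\in\{1,3,4\}$, the function $s^{(i)}_C$ is positively homogeneous and $M_i$-Lipschitz, and*
$$-v\notin C^{(i)\varepsilon}\setminus\{0\}\ \Longrightarrow\ s_C^{(i)}(v)\ge0. \tag{2.2}$$
*If $C$ is convex, then $s^{(i)}_C$ is sublinear, and $s_C^{(4)}(v+c)\ge s_C^{(4)}(v)$ for all $v\in Y$ and $c\in C$.*

*Proof.* Let $v$ be as in (2.2). For $i=1$, we have $d(-v,C)\ge\varepsilon\|v\|\ge-u^*(v)$.

For $i=3$, the ray $\{-tv\mid t\ge0\}$ misses the open convex set $\{y\mid d(y,B)<\varepsilon\}$. Separation gives $v^*\in S_{Y^*}$ with
$$-tv^*(v)\le v^*(b)-\varepsilon\qquad(t\ge0,\ b\in B).$$
Thus $v^*\ge\varepsilon$ on $B$ and $v^*(v)\ge0$. The case $v=0$ shows that the set defining $s_C^{(3)}$ is nonempty.

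For $i=4$, the claim is clear if $\varphi(v)\ge0$. Otherwise we may assume that $a:=-v\in H$, so $d(a,C\cap H)>\varepsilon$. Every element of $C$ has the form $tb$ with $t\ge0$ and $b\in C\cap H$. Since $\|b\|\le1/\alpha$,
$$\|a-tb\|_\varphi=\|a-tb\|+|1-t|/\alpha\ge\|a-b\|>\varepsilon .$$
Therefore $s_C^{(4)}(v)=-\varepsilon+d_\varphi(a,C)\ge0$.

Homogeneity, the Lipschitz bounds and sublinearity are standard properties of distance and support functions. The last inequality follows from $\varphi(c)\ge0$ and $C+c\subset C$. $\square$

**Lemma 2.2.** *Let $P$ be a cone satisfying (2.1). If $y^*\in Y^*$ and $y^*\le s_P^{(4)}$, then*
$$y^*\in(P^{(4)\varepsilon})^+,\qquad y^*(v)\ge\varepsilon\alpha\|v\|\ \ (v\in P),\qquad\|y^*\|\le M_4. \tag{2.3}$$

*Proof.* We have $y^*(v)\ge\varepsilon\varphi(v)-d_\varphi(v,P)$ for all $v$, which gives the last two assertions. The two norms agree on $\ker\varphi$. Hence $y^*(a)\ge\varepsilon-d(a,P\cap H)$ for $a\in H$, which gives the first. $\square$

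## 3. Stability of Multipliers

We follow [13] for generalized differentiation. The symbols $\widehat N$ and $\widehat\partial$ denote the Fréchet normal cone and subdifferential. In an Asplund space, the limiting normal cone $N(G,\bar w)$ to a locally closed set $G$ consists of the weak\* limits of sequences $w_n^*\in\widehat N(G,w_n)$ with $G\ni w_n\to\bar w$. The limiting subdifferential $\partial\psi$ of a Lipschitz function is obtained from $\widehat\partial\psi$ in the same way. The limiting (normal) coderivative is
$$D^*F(\bar x,\bar y)(y^*):=\{x^*\mid(x^*,-y^*)\in N(\operatorname{Gr}F,(\bar x,\bar y))\},$$
and $\widehat D^*F$ is defined likewise from $\widehat N$.

We use Ekeland's principle and the following three facts.

- **(F1)** Let $\bar w$ be a local minimizer of $h_1+h_2$ on a locally closed subset $G$ of an Asplund space $E$, where $h_1,h_2$ are Lipschitz. For every $\eta>0$, there are $w_0,w_1,w_2\in D(\bar w,\eta)$, with $w_0\in G$, such that
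$$0\in\widehat N(G,w_0)+\widehat\partial h_1(w_1)+\widehat\partial h_2(w_2)+\eta D_{E^*}.$$
This is the fuzzy sum rule [13, Theorem 2.33], applied twice.
- **(F2)** Every bounded sequence in the dual of an Asplund space has a weak\* convergent subsequence [13, Section 2.2].
- **(F3)** In the dual of a WCG space, every point of the weak\* closure of a bounded set is the weak\* limit of a sequence from that set. Indeed, the dual ball is an Eberlein compact [14, Chapters 3 and 13].

The next lemma is what allows nonconvex cones. Its proof uses restriction to finite dimensional subspaces, as in Ioffe's approximate subdifferential [15]. The use of (F3) to return from nets to sequences follows Borwein and Fitzpatrick [16].

**Lemma 3.1.** *Let $Y$ be Asplund, let $g_n:Y\to\mathbb R$ be positively homogeneous and $M$-Lipschitz, and let $p$ be sublinear with*
$$\limsup_n g_n(v)\le p(v)\qquad(v\in Y).$$
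*Suppose that all $g_n$ are convex or that $Y$ is WCG. Let $A_n\subset Y^*$ be sets with the following property: for every sublinear $q$ with $g_n\le q\le M\|\cdot\|$, some $y^*\in A_n$ satisfies $y^*\le q$.*

*Then there are $n_j\to\infty$ and $y_j^*\in A_{n_j}$ such that $(y_j^*)$ converges weak\* to a functional $y^*\le p$.*

*Proof.* If all $g_n$ are convex, take $q=g_n$ and apply (F2).

Suppose that $Y$ is WCG. Let $E\subset Y$ be a finite dimensional subspace and let $j\ge1$. The functions $g_n-p$ are equicontinuous on the compact set $S_E$, and their pointwise upper limit is nonpositive. Hence there is $n=n(E,j)\ge j$ such that
$$g_n(a)\le p(a)+\|a\|/j\qquad(a\in E).$$
Define
$$q(v):=\inf_{a\in E}\big\{p(a)+\|a\|/j+M\|v-a\|\big\}.$$
Since $g_n(v)\le g_n(a)+M\|v-a\|$, we have $g_n\le q$. The choice $a=0$ gives $q\le M\|\cdot\|$. So $q$ is finite, and it is sublinear because it is an infimal convolution of convex, positively homogeneous functions.

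Choose $y^*_{E,j}\in A_{n(E,j)}$ with $y^*_{E,j}\le q$. Then
$$\|y^*_{E,j}\|\le M,\qquad y^*_{E,j}(a)\le p(a)+\|a\|/j\quad(a\in E). \tag{3.1}$$
Direct the pairs $(E,j)$ by inclusion and by the usual order. The bounded net $\big(y^*_{E,j},1/n(E,j)\big)$ has a weak\* cluster point in $(Y\times\mathbb R)^*$, necessarily of the form $(y^*,0)$. By (3.1), $y^*\le p$.

As $Y\times\mathbb R$ is WCG, (F3) provides a sequence of terms of this net converging weak\* to $(y^*,0)$. Convergence of the second coordinates forces the corresponding indices $n(E,j)$ to tend to infinity. $\square$

We now apply the lemma to sets of approximate multipliers. The exact scalar inequality is required only over the boundaries of small neighborhoods, as in approximate Rolle theorems [17].

**Proposition 3.1.** *Let $X,Y$ be Asplund and let $\operatorname{Gr}F$ be closed around $(\bar x,\bar y)\in\operatorname{Gr}F$. Let $g_n$ and $p$ be as in Lemma 3.1, with all $g_n$ convex or $Y$ WCG. Let $\psi:X\to\mathbb R$ be Lipschitz with $\psi(\bar x)=0$.*

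*Consider a neighborhood $V$ of $\bar y$, open neighborhoods $O_n$ of $\bar x$ with $\operatorname{diam}O_n\to0$, and numbers $0\le\gamma_n\to0$. Suppose that, for all $n$ and all $(x,y)\in\operatorname{Gr}F$ with $y\in V$,*
$$\psi(x)+g_n(y-\bar y)\ge\begin{cases}-\gamma_n,&x\in O_n,\\ 0,&x\in\operatorname{bd}O_n.\end{cases} \tag{3.2}$$
*Then there is $y^*\in Y^*$ with $y^*\le p$ and $0\in D^*F(\bar x,\bar y)(y^*)+\partial\psi(\bar x)$.*

*Proof.* Assume that $(\bar x,\bar y)=(0,0)$. Choose $\rho>0$ such that $\rho D_Y\subset V$ and $\operatorname{Gr}F\cap(\rho D_X\times\rho D_Y)$ is closed. Put
$$\sigma_n:=\sqrt{\gamma_n}+\operatorname{diam}O_n+1/n .$$
After discarding finitely many indices, $\sigma_n<\rho$. Then $G_n:=\operatorname{Gr}F\cap(\operatorname{cl}O_n\times\rho D_Y)$ is closed.

Let $A_n$ be the set of those $y^*$ for which there are $x'\in X$, $x^*\in\widehat\partial\psi(x')$ and $w\in\operatorname{Gr}F$ with
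$$\|x'\|,\|w\|\le3\sigma_n,\qquad(-x^*,-y^*)\in\widehat N(\operatorname{Gr}F,w)+3\sigma_n(D_{X^*}\times D_{Y^*}). \tag{3.3}$$
We verify the property required in Lemma 3.1. Let $q$ be sublinear with $g_n\le q\le M\|\cdot\|$, and set
$$h(x,y):=\psi(x)+q(y)+\sigma_n\|y\|.$$
Then $h(0,0)=0$, and (3.2) gives $h(x,y)\ge\sigma_n\|y\|-\gamma_n$ on $G_n$. By Ekeland's principle, there is $\hat w=(\hat x,\hat y)\in G_n$ that minimizes $h+\sigma_n\|\cdot-\hat w\|$ on $G_n$ and satisfies
$$h(\hat w)+\sigma_n\|\hat w\|\le0. \tag{3.4}$$

It follows that $\|\hat y\|\le\gamma_n/\sigma_n\le\sigma_n<\rho$. If $\hat x\in\operatorname{bd}O_n$, then $h(\hat w)\ge0$ by (3.2), and (3.4) gives $\hat w=0$. This is impossible because $0\in O_n$. Thus $\hat x\in O_n$, $\|\hat w\|\le2\sigma_n$, and $\hat w$ is a local minimizer of $h+\sigma_n\|\cdot-\hat w\|$ on all of $\operatorname{Gr}F$.

Apply (F1) with $\eta=\sigma_n$, $h_1(x,y)=\psi(x)$ and
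$$h_2(x,y)=q(y)+\sigma_n\|y\|+\sigma_n\|(x,y)-\hat w\|.$$
The function $h_2$ is convex. Each of its subgradients lies within $2\sigma_n$ of some $(0,y^*)$ with $y^*\le q$. We therefore obtain $y^*\in A_n$ with $y^*\le q$.

Lemma 3.1 now gives $y_j^*\in A_{n_j}$ converging weak\* to some $y^*\le p$. The associated functionals $x_j^*$ in (3.3) are bounded by the Lipschitz constant of $\psi$. By (F2), a subsequence converges weak\* to some $x^*$, and $x^*\in\partial\psi(0)$. Passing to the limit in (3.3) yields $-x^*\in D^*F(0,0)(y^*)$. $\square$

## 4. Optimality Conditions

For a sequence $Z=(Z_n)$ of nonempty subsets of $X$, put
$$Q_Z:=\Big\{v\in Y\ \Big|\ \sup_{z\in Z_n}d(v,K(z))\to0\Big\}.$$
This is a cone, and it is convex if the cones involved are convex. For $Z_n=D(\bar x,1/n)$ it equals $Q$. Since $d(v,K(z))\le\|v-c\|+d(c,K(z))$, every cone $P\subset Q_Z$ satisfies
$$\limsup_n\sup_{z\in Z_n}d(v,K(z))\le d(v,P)\qquad(v\in Y). \tag{4.1}$$
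The same holds with $d_\varphi$ in place of $d$.

We can now state the main result.

**Theorem 4.1.** *Let $X,Y$ be Asplund spaces, let $\operatorname{Gr}F$ be closed around $(\bar x,\bar y)\in\operatorname{Gr}F$, and let $K:X\rightrightarrows Y$ have cone values. Suppose that these values are convex or that $Y$ is WCG. Let $P$ be a convex cone contained in $Q$, and let $\varepsilon>0$.*

*(i) If $(\bar x,\bar y)$ is locally nondominated with respect to $K^{(1)\varepsilon}$, then for every $u^*\in\varepsilon D_{Y^*}$ there is $k^*\in P^+\cap D_{Y^*}$ such that*
$$0\in D^*F(\bar x,\bar y)(u^*+k^*). \tag{4.2}$$
*More generally, let $p$ be sublinear with $\limsup_{x\to\bar x}d(v,K(x))\le p(v)$ for all $v$. Then, for every such $u^*$, (4.2) holds for some $k^*\in Y^*$ with $k^*\ge-p$.*

*(ii) Suppose that, for $x$ near $\bar x$, $K(x)=\operatorname{cone}B(x)$, where $B(x)$ is nonempty, convex, possibly unbounded, and $d(0,B(x))>\varepsilon$. If $(\bar x,\bar y)$ is locally nondominated with respect to $K^{(3)\varepsilon}$, then there is $y^*\in D_{Y^*}$ such that*
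$$0\in D^*F(\bar x,\bar y)(y^*),\qquad y^*\ge\varepsilon\ \text{ on }\operatorname*{Liminf}_{x\to\bar x}B(x).$$

*(iii) Suppose that $P\ne\{0\}$ and that the cones $K(x)$, for $x$ near $\bar x$, satisfy (2.1) with the same $\varphi$ and $\alpha$. If $(\bar x,\bar y)$ is locally nondominated with respect to $K^{(4)\varepsilon}$, then there is $y^*\in(P^{(4)\varepsilon})^+$ such that*
$$0\in D^*F(\bar x,\bar y)(y^*),\qquad y^*(v)\ge\varepsilon\alpha\|v\|\ \ (v\in P),\qquad\|y^*\|\le M_4 .$$

*Proof.* Let $i\in\{1,3,4\}$ be the type of the enlargement. For large $n$, put
$$O_n:=B(\bar x,1/n),\qquad Z_n:=D(\bar x,1/n),\qquad g_n:=\sup_{z\in Z_n}s^{(i)}_{K(z)}.$$
By Lemma 2.1, the functions $g_n$ are positively homogeneous and $M_i$-Lipschitz, and they are convex if $K$ has convex values. Nondomination and (2.2) give
$$g_n(y-\bar y)\ge s^{(i)}_{K(x)}(y-\bar y)\ge0\qquad(x\in Z_n,\ y\in F(x)).$$
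So (3.2) holds with $\psi=0$ and $\gamma_n=0$. By Proposition 3.1, every sublinear majorant of $\limsup_n g_n$ majorizes some $y^*$ with $0\in D^*F(\bar x,\bar y)(y^*)$. It remains to choose the majorant.

(i) Take $v\mapsto u^*(v)+p(-v)$. Then $k^*:=y^*-u^*$ satisfies $k^*\ge-p$. By (4.1), the choice $p=d(\cdot,P)$ is admissible, and it gives $k^*\in P^+\cap D_{Y^*}$.

(ii) The $g_n$ are sublinear, $1$-Lipschitz and nonincreasing in $n$. Their limit is therefore sublinear, and we take it as the majorant. Since $s^{(3)}_{K(z)}(-b)\le-\varepsilon+d(b,B(z))$, we get $y^*(-b)\le-\varepsilon$ for every $b\in\operatorname{Liminf}_{x\to\bar x}B(x)$.

(iii) The inequality in (2.1) passes to $Q$, and hence to $P$. By (4.1), the sublinear function $s_P^{(4)}$ is a majorant. Lemma 2.2 completes the proof. $\square$

**Corollary 4.1.** *Let $X,Y$ be Asplund and let $\operatorname{Gr}F$ be closed around $(\bar x,\bar y)$. Suppose that the cones $K(x)$, for $x$ near $\bar x$, are convex and satisfy (2.1) with the same $\varphi$ and $\alpha$. If $(\bar x,\bar y)$ is locally nondominated with respect to $K^{(4)\bar\varepsilon}$, then for every $e\in Q\setminus\{0\}$ there is $y^*\in(Q^{(4)\bar\varepsilon})^+$ with*
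$$y^*(e)=1,\qquad0\in D^*F(\bar x,\bar y)(y^*).$$

*Proof.* Apply Theorem 4.1(iii) with $P=Q$ and divide the multiplier by $y^*(e)>0$. $\square$

The functional $y^*/(1+\delta)$ satisfies (1.1) at $(\bar x,\bar y)$ for every $\delta>0$. Thus the corollary contains [1, Theorem 5.1].

**Remark 4.1.** (i) Theorem 4.1(i) gives nonzero multipliers without bases. If $e\in P$ and $-e\notin\operatorname{cl}P$, choose $u^*\in P^+\cap\varepsilon D_{Y^*}$ with $u^*(e)>0$. Then $u^*+k^*$ belongs to $P^+$ and is positive at $e$.

(ii) The rule can be informative even when $Q=\{0\}$. For convex cones, $p(v):=\limsup_{x\to\bar x}d(v,K(x))$ is itself sublinear. If $p(v)<\varepsilon$ for some unit vector $v$, the choice $u^*(v)=\varepsilon$ gives $(u^*+k^*)(v)>0$.

(iii) No constant is lost in Theorem 4.1(i). Suppose that $\operatorname{Gr}F$ is convex, so that (4.2) means $(u^*+k^*)(y-\bar y)\ge0$ for all $y\in F(X)$. Given $v=\bar y-y$, choose $u^*$ with $u^*(v)=\varepsilon\|v\|$. Then $d(v,P)\ge-k^*(v)\ge\varepsilon\|v\|$. For $K\equiv P$, the conclusion therefore implies nondomination with respect to $K^{(1)\varepsilon'}$ for every $\varepsilon'<\varepsilon$.

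Hypothesis (H2) played no role above. The next two results show what can be gained from assumptions of this kind. In the first, nondomination is tested only on a small set, so the multiplier is positive on a cone that may be larger than $Q$.

**Theorem 4.2.** *Let $X,Y$ be Asplund and let $\operatorname{Gr}F$ be closed around $(\bar x,\bar y)\in\operatorname{Gr}F$. Let $O_n$ be open neighborhoods of $\bar x$ with $\operatorname{diam}O_n\to0$, and let $Z_n\supset\operatorname{bd}O_n$ be nonempty sets with $Q_Z\ne\{0\}$. Suppose that, for all $z\in\bigcup_nZ_n$, the cones $K(z)$ are convex, satisfy (2.1) with the same $\varphi$ and $\alpha$, and*
$$(F(z)-\bar y)\cap(-K^{(4)\varepsilon}(z))\subset\{0\}. \tag{4.3}$$
*Suppose also that there are a neighborhood $V$ of $\bar y$ and numbers $0\le\beta_n\to0$ with*
$$F(O_n)\cap V\subset\bigcup_{z\in Z_n}\big(F(z)+K(z)\big)+\beta_nD_Y. \tag{4.4}$$
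*Then $0\in D^*F(\bar x,\bar y)(y^*)$ for some $y^*$ satisfying (2.3) with $P=Q_Z$.*

*Proof.* Put $g_n:=\sup_{z\in Z_n}s^{(4)}_{K(z)}$. By (4.3) and Lemma 2.1, $g_n(y-\bar y)\ge0$ whenever $z\in Z_n$ and $y\in F(z)+K(z)$. Together with (4.4), this gives (3.2) with $\psi=0$ and $\gamma_n=M_4\beta_n$. By (4.1), Proposition 3.1 applies with $p=s^{(4)}_{Q_Z}$, and Lemma 2.2 gives (2.3). $\square$

**Remark 4.2.** Let $X\neq\{0\}$, let $r_n\downarrow0$ be arbitrary, and take $O_n=B(\bar x,r_n)$. Under (H2), condition (4.4) holds for large $n$ with $Z_n=S(\bar x,r_n)$ and $\beta_n=2Lr_n\|e\|$. So, under the hypotheses of [1, Theorem 5.1], the cone $Q$ may be replaced by the lower limit along these spheres. For instance, if $K=K_1$ on the spheres and $K=K_2\subset K_1$ elsewhere, then $Q=K_2$, but the multiplier is uniformly positive on $K_1$.

If $\dim Y<\infty$, then (4.4) is automatic for $Z_n=S(\bar x,r_n)\cup\{\bar x\}$. Indeed, for a small closed ball $V$, compactness and local closedness of the graph give $\sup\{d(y,F(\bar x))\mid y\in F(O_n)\cap V\}\to0$.

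The second result adds a geometric constraint, using penalization as in [5].

**Theorem 4.3.** *Let $X,Y$ be Asplund, let $\operatorname{Gr}F$ be closed around $(\bar x,\bar y)\in\operatorname{Gr}F$, and let $\Omega\ni\bar x$ be closed. Let $U$ be a neighborhood of $\bar x$. Suppose that, for $z\in U\cap\Omega$, the cones $K(z)$ are convex, satisfy (2.1) with the same $\varphi$ and $\alpha$, and satisfy (4.3). Suppose also that, for some $L>0$,*
$$F(x)\subset F(z)+K(z)+L\|x-z\|D_Y\qquad(x\in U,\ z\in U\cap\Omega).$$
*If $P:=\operatorname{Liminf}_{\Omega\ni z\to\bar x}K(z)\neq\{0\}$, then there is $y^*$ satisfying (2.3) such that*
$$0\in D^*F(\bar x,\bar y)(y^*)+N(\Omega,\bar x).$$

*Proof.* For large $n$, take $O_n=B(\bar x,1/n)$, $Z_n=\Omega\cap D(\bar x,2/n)$ and $g_n=\sup_{z\in Z_n}s^{(4)}_{K(z)}$. Then $Q_Z=P$. For $x\in\operatorname{cl}O_n$ and $y\in F(x)$, Lemma 2.1 gives
$$g_n(y-\bar y)\ge-M_4L\,d(x,Z_n)=-M_4L\,d(x,\Omega).$$
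Apply Proposition 3.1 with $\psi=M_4L\,d(\cdot,\Omega)$, $\gamma_n=0$ and $p=s_P^{(4)}$. The result follows from Lemma 2.2 and the inclusion $\partial d(\cdot,\Omega)(\bar x)\subset N(\Omega,\bar x)$ [13, Theorem 1.97]. $\square$

We turn to the limits of these results.

**Example 4.1.** Let $X=\mathbb R$, let $Y$ be the Euclidean plane, and take $F(x)=\{(0,x)\}$, $\varphi(s,t)=t$ and $\varepsilon<1$. The multipliers at the origin are the vectors $(c,0)$. For both maps $K$ below, the origin is nondominated with respect to $K^{(4)\varepsilon}$.

(i) Let $K(x)=\operatorname{cone}\{(-1,1),(1,1)\}$, a union of two rays. No nonzero multiplier belongs to $Q^+$. Thus the convexity of $P$ cannot be dropped in Theorem 4.1.

(ii) Let $K(x)=\operatorname{cone}([1,2]\times\{1\})$ for $x\ne0$ and $K(0)=\operatorname{cone}([-2,2]\times\{1\})$. No nonzero multiplier belongs to $K(0)^+$. Thus $Q$ cannot be replaced by $K(\bar x)$ or by the upper limit of $K$.

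The last result shows that the weak\* limit in the definition of $D^*F$ is essential, even for an approximate rule.

**Proposition 4.1.** *Let $Y$ be an infinite dimensional Banach space. There are a Lipschitz function $f:\mathbb R\to Y$ with $f(0)=0$, a map $K$ and a vector $e$ such that (H1)–(H3) hold for $F=f$ at the origin, and the origin is locally nondominated with respect to $K^{(4)\varepsilon}$ for all $\varepsilon<1/32$. Nevertheless:*

*(a) $f(x)\in-\operatorname{int}Q$ for every $x>0$;*

*(b) if $x\in\mathbb R$, $\eta>0$, $y^*\in Q^+$ and $0\in\widehat D^*f(x,f(x))(y^*+\eta D_{Y^*})+[-\eta,\eta]$, then $y^*(e)\le10\eta$.*

*Proof.* Choose $e$ and $\varphi$ with $\|e\|=\|\varphi\|=\varphi(e)=1$, and put $Y_0:=\ker\varphi$. By the Josefson–Nissenzweig theorem [18, Chapter XII], $S_{Y_0^*}$ contains a weak\* null sequence. After rescaling and passing to a subsequence, we obtain $a_n\in S_{Y_0}$ and a weak\* null sequence $(a_n^*)_{n\ge0}$ in $Y_0^*$ with
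$$a_n^*(a_n)=1,\qquad\|a_n^*\|\le2,\qquad|a_{n+1}^*(a_n)|\le1/8.$$

Define $c:\mathbb R\to Y_0$ by $c(x)=0$ for $x\le0$, $c(x)=xa_0$ for $x\ge1$, and $c(2^{-n})=2^{-n}a_n$, with affine interpolation in between. Then $c$ is $3$-Lipschitz, so $f(x):=-xe-c(x)$ is $4$-Lipschitz.

Put $C:=\operatorname{cone}(e+6D_{Y_0})$. For $x\in(2^{-n-1},2^{-n}]$, let
$$K(x):=\operatorname{cone}\big\{e+a\ \big|\ a\in6D_{Y_0},\ |a_n^*(a)|\le\tfrac1{16},\ |a_{n+1}^*(a)|\le\tfrac1{16}\big\},$$
and let $K(x):=C$ for all other $x$. Each element of $C$ belongs to $K(x)$ for all $x$ close enough to $0$. Since $C$ is closed and contains every $K(x)$, we have $Q=C$.

Hypothesis (H1) is clear, and (2.1) holds with $\alpha=1/7$. Every $K(z)$ contains $\operatorname{cone}(e+\frac1{32}D_{Y_0})$, so (H2) holds with $L=97$.

Next we check nondomination. For $x\in(2^{-n-1},2^{-n}]$, write
$$v:=c(x)/x=\theta a_n+(1-\theta)a_{n+1},\qquad\theta\in[0,1].$$
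If $\theta\ge3/4$, then $a_n^*(v)\ge1/4$. Otherwise $a_{n+1}^*(v)\ge1/8$. In both cases $v\ne0$ and $d(e+v,K(x)\cap H)\ge1/32$. Hence $-f(x)=x(e+v)\notin K^{(4)\varepsilon}(x)$. For $x<0$, the same conclusion follows from $\varphi(-f(x))<0$.

For (H3), let $V\subset\mathbb R$ be compact and $\rho>0$. The compact set $T:=f(V)+\rho e$ does not contain $0$, because $c(\rho)\ne0$. Suppose that a net $t_\iota b_\iota$, with $t_\iota\ge0$ and $b_\iota\in T$, converges weakly to $y$. Along a subnet, $b_\iota\to b\in T$ in norm. Testing with a functional equal to $1$ at $b$ shows that $t_\iota$ converges to some $t\ge0$. So $y=tb\in\operatorname{cone}T$, and (H3) holds.

Assertion (a) follows from $\|c(x)\|\le x$ for $x>0$. For (b), the Lipschitz bound on $c$ gives
$$f(x+t)-f(x)+\tfrac t2e\in-Q\qquad(x\in\mathbb R,\ t>0). \tag{4.5}$$
Let $(x^*,-v^*)\in\widehat N(\operatorname{Gr}f,(x,f(x)))$ with $|x^*|\le\eta$ and $\|v^*-y^*\|\le\eta$. As $t\downarrow0$,
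$$-\eta t\le x^*t\le v^*(f(x+t)-f(x))+o(t)\le\big(-\tfrac12y^*(e)+4\eta\big)t+o(t).$$
Therefore $y^*(e)\le10\eta$. $\square$

**Remark 4.3.** (i) By (b), for small $\delta$ the rule (1.1) with $\widehat D^*$ in place of $D^*$ fails in every infinite dimensional $Y$. If $\dim Y<\infty$, that version holds under the assumptions of Corollary 4.1. This follows from (3.3) with $\psi=0$, since then $y_j^*\to y^*$ in norm.

(ii) The example also shows why we use a different argument from that of [1]. There Ekeland's principle is applied over a neighborhood $U_\delta$ that depends on $\delta$, and the resulting point is treated as a local minimizer on the whole graph. By (4.5), the scalarization used in [1] decreases along $f$ at rate at least $1/(2+2\delta)$, while the Ekeland perturbation grows at rate at most $5\mu$. For small $\delta$, no such local minimizer exists. The statement of [1, Theorem 5.1] is nevertheless correct, by Corollary 4.1.

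(iii) We do not know whether Theorem 4.1 remains true when the cones are nonconvex and the Asplund space $Y$ is not WCG.
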